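# Permuting Is Enough, Sorting Is Not: The Exact Memory–Rank–Error Tradeoff for Index Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering the entries of a matrix can greatly improve its low-rank approximation, but the permutation must be stored. We determine the exact worst-case tradeoff between permutation memory, rank and error, for rank proportional to the dimension and with a data-independent rotation allowed. The tradeoff is the value of a one-dimensional convex program, and a cubic-time encoder attains it for every matrix. On Gaussian matrices no rotation is needed, and no codebook of rotations and translations does better. Sorting needs strictly more memory, and so does every quantized-plus-low-rank decomposition.

## 1 Introduction

Weight matrices of large models are rarely close to low rank. Low-rank factors are therefore often combined with a few bits of discrete information per weight. Usually these bits describe a quantized matrix that is added to the factors (Li et al., 2023; Saha et al., 2024; Zhang & Saab, 2026).

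Koike-Akino, Liu and Wang (2026) spend the bits on a permutation of the entries instead. Their method, EinSort, rests on the fact that a sorted random matrix is close to a matrix of bounded rank. A full sort costs about 19 bits per entry of a $1024\times1024$ matrix, so they use cheaper partial sorts and leave open how best to balance permutation memory against rank. In particular, it was not known what a given budget can achieve, whether sorting is the right way to spend it, or whether permutations offer anything that quantization does not.

This paper answers these questions for matrix decompositions. (1) We find the exact memory needed for a given rank and error. (2) We attain it for every matrix in cubic time, using the shared-permutation format of EinSort. (3) We prove that permutations are optimal among all isometries and strictly better than additive quantization. (4) We prove that sorting is strictly suboptimal at every nontrivial error level.

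## 2 Index ordering under a memory budget

### 2.1 Codebooks of reversible maps

Matrices are real and of size $M\times N$, with $M\le N$ and $L=MN$. We let $N\to\infty$ with $M/N\to c\in(0,1]$, and use rank $r=\lfloor\rho M\rfloor$ for a fixed $\rho\in(0,1)$. Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm. The error of the truncated SVD is
$$F(Y)=\min_{\operatorname{rank}X\le r}\|Y-X\|^2 .$$

A **codebook of rate $R$** is a set of at most $e^{RL}$ maps
$$g[W]=O[W]+Q,$$
where $O$ is an orthogonal map of $\mathbb R^{M\times N}\cong\mathbb R^L$ and $Q$ is a matrix. Naming one member costs $R/\log 2$ bits per entry. The codebook may be generated from shared randomness that is independent of $W$.

The reconstruction $g^{-1}[\mathsf{svd}_r[g[W]]]$ has squared error $F(g[W])$. We say that $g$ **attains $D$** if $F(g[W])\le D\|W\|^2$. Permutations, with or without sign bits, have $Q=0$. Quantized-plus-low-rank decompositions use a single $O$ and vary $Q$.

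### 2.2 The tradeoff function

We describe a spectrum by its quantile function, a nondecreasing integrable $q:(0,1)\to[0,\infty)$. Define
$$H(q)=\frac c2\iint\log|q(s)-q(t)|\,ds\,dt+\frac{1-c}2\int\log q,\qquad T(q)=\int_0^{1-\rho}q,$$
omitting the second term of $H$ when $c=1$. Let $q_0$ be the quantile function of the Marchenko–Pastur law with mean $1$ and variance $c$. Plain SVD of a Gaussian matrix has limiting relative squared error $D_0=T(q_0)$. Put
$$R_*(D)=H(q_0)-\sup\Big\{H(q):\ \int q\le1,\ \ T(q)\le D\Big\}.\tag{1}$$
Since $H$ is concave on nondecreasing functions, this is a convex program.

### 2.3 Theoretical analysis

For arbitrary inputs we use the mixing map $\Phi[W]=U\,(E\circ(U'WV'))\,V$. Here $U,U',V,V'$ are Haar orthogonal, $E$ has uniform random signs, all are independent, and $\circ$ is the entrywise product.

**Theorem 2.1 (Exact tradeoff).** *Let $0<D<D_0$.*

*(a) Let $W$ have i.i.d. standard Gaussian entries. For every codebook of rate $R$, the probability that some member attains $D$ is at most $e^{-(R_*(D)-R-o(1))L}$.*

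*(b) Let $R>R_*(D)$ and $\delta>0$. There are a random codebook of rate $R$, consisting of maps $\pi\circ\Phi$ with $\pi$ a permutation of the entries, and an encoder using $O(N^3)$ expected operations, with the following property. For all large $N$ and every $W$, the encoder finds a member attaining $D$ with probability at least $1-\delta$.*

*If $W$ is Gaussian, $\Phi$ can be omitted. If the empirical law of the entries of $\sqrt L\,W/\|W\|$ tends to $\mathcal N(0,1)$, then $\Phi$ can be replaced by a uniformly random permutation.*

Operations are counted in exact real arithmetic. Gaussian sampling and integration in a fixed dimension have unit cost, and an eigendecomposition costs $O(N^3)$.

To discuss all sorting rules at once, we use the trace they leave in the output. Fix $\eta>0$, an integer $\ell$, and a bounded Lipschitz $\psi:\mathbb R^\ell\to\mathbb R$ with Gaussian mean zero. For each $N$, fix a family $\mathcal S$ of disjoint $\ell$-tuples of positions. Call $Y$ **visibly ordered** if $\sum_{I\in\mathcal S}\psi(Y_I)\ge\eta L$.

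Suppose that blocks of a Gaussian matrix are sorted by a fixed score with a continuous law, either completely or into a fixed number of equal groups. The lowest slots then hold Gaussian blocks conditioned on a low score. So the output is visibly ordered with high probability, for suitable $\psi$, $\mathcal S$ and $\eta$.

**Theorem 2.2 (Strict separations).** *Let $0<D<D_0$ and let $W$ be standard Gaussian. There is $\Delta>0$ such that each of the following holds with probability tending to one, for codebooks of rate $R_*(D)+\Delta$.*

*(a) If all members have the same $O$, then none attains $D$.*

*(b) If all members have $Q=0$, then none attains $D$ with a visibly ordered output.*

*In (b), $\Delta$ may depend on $\psi$ and $\eta$.*

Part (a) allows an arbitrary vector quantizer, chosen jointly with low-rank factors of arbitrary size. By Theorem 2.1, permutations succeed at the same rate.

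**Proposition 2.3 (Scaling laws).** *The function $R_*$ is convex and continuous on $(0,\infty)$, and is positive exactly when $D<D_0$. Moreover,*
$$R_*(D)=\Theta\big((D_0-D)^2\big)\quad(D\uparrow D_0),\qquad R_*(D)=\frac{(1-\rho)(1-c\rho)}2\log\frac1D+O(1)\quad(D\downarrow0).$$

Thus a small budget $R$ already lowers the error by order $\sqrt R$. At large budgets, each bit per entry gains $6.02/((1-\rho)(1-c\rho))$ dB. The proofs of these three statements are in Appendices B–E.

### 2.4 The encoder

Sorting gives different regions of the matrix different values. Our encoder instead correlates new columns with the eigenvectors of the columns already placed.

It generates a private target matrix $Y$ in a bounded number of batches. Each batch is Gaussian, with a covariance that is diagonal in the eigenbasis of the current Gram matrix. The list of these diagonals is called a *schedule*.

Each column of $W$ is cut into blocks of $\ell$ entries, and only whole blocks move. One permutation is therefore shared by $\ell$ slices. The space $\mathbb R^\ell$ is divided into finitely many cells with Gaussian probabilities `p`. The following pseudo code copies the target using blocks of $W$.

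```
for each batch:
    Sigma = scheduled diagonal in the eigenbasis of Y @ Y.T, scaled to trace M
    for each block slot of the batch, in column order:
        nu    = conditional law of the cell of the next block of Y
        level = ceil(max(0, log(2 * nu / p)))        # one integer per cell
        v     = level[a cell drawn from nu]
        draw unused blocks of W, with replacement, from the shared randomness
        accept a block in cell a with probability
            (level[a] == v) * nu[a] * exp(-v) / p_unused[a]
        move the accepted block to the slot and store the number of draws
        extend Y by a conditional Gaussian sample restricted to cell a
```

The decoder recovers the permutation by replaying the draws. It needs neither $Y$ nor the schedule.

## 3 Conclusion

At proportional rank, the memory needed for index ordering is exactly $R_*(D)$. Shared permutations reach this limit in the same order of time as an SVD, while sorting and additive quantization cannot reach it. Appendix F describes the scope of these results.

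## References

- Ben Arous, G. and Guionnet, A. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields*, 108, 1997.
- Berger, T., Jelinek, F., and Wolf, J. Permutation codes for sources. *IEEE Trans. Inf. Theory*, 18, 1972.
- Chee, J., Cai, Y., Kuleshov, V., and De Sa, C. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.
- Dupuis, P. and Ellis, R. S. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- Grabsch, A. General truncated linear statistics for the top eigenvalues of random matrices. arXiv:2111.09004, 2021.
- Grabsch, A., Majumdar, S. N., and Texier, C. Truncated linear statistics associated with the top eigenvalues of random matrices. arXiv:1609.08296, 2016.
- Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 56, 2010.
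- Hiai, F. and Petz, D. Eigenvalue density of the Wishart matrix and large deviations. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 1, 1998.
- Karlin, S. and Rinott, Y. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 10, 1980.
- Koike-Akino, T., Liu, J., and Wang, Y. EinSort: Sorting is all we need for tensorizing LLM. arXiv:2606.08565, 2026.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Li, Y., et al. LoftQ: LoRA-fine-tuning-aware quantization for large language models. arXiv:2310.08659, 2023.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Perlman, M. D. and Olkin, I. Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Statist.*, 8, 1980.
- Saha, R., Sagan, N., Srivastava, V., Goldsmith, A., and Pilanci, M. Compressing large language models using low rank and low precision decomposition. *NeurIPS*, 2024.
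- Zhang, S. and Saab, R. GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation. arXiv:2606.01412, 2026.

## A Related work

### A.1 Permutations and rotations

Permutation codes (Berger et al., 1972) approximate a vector by a rearrangement of one fixed codeword. EinSort replaces that codeword by a low-rank tensor. Its low-rank lemmas concern full and row-wise sorting, whose memory per entry diverges with the size. It also suggests a rotation to make the entries Gaussian. Two-sided random rotations are standard in quantization (Chee et al., 2023).

### A.2 Quantized-plus-low-rank decompositions

The closest lower bound is that of Zhang and Saab (2026). It uses covering numbers and concerns a scaled uniform grid with a low-rank term of bounded norm. At proportional rank with $\rho(1+c)<1$, it has the form $\frac{1-\rho(1+c)}2\log\frac1D-O(1)$. Theorem 2.1(a) allows any finite codebook and needs no norm bound. Its leading coefficient is larger by $c\rho^2/2$.

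### A.3 Large deviations and simulation

Formula (1) comes from large deviations of random spectra (Ben Arous & Guionnet, 1997; Hiai & Petz, 1998). Grabsch et al. (2016) and Grabsch (2021) study partial sums of ordered eigenvalues by the Coulomb gas method, and find quadratic and logarithmic regimes like those of Proposition 2.3. The first half of Lemma C.1 follows Perlman and Olkin (1980). The control view of large deviations is that of Dupuis and Ellis (1997). Paying relative entropy to transmit a sample by rejection is the idea of Harsha et al. (2010).

## B The tradeoff function

Below, $C$ and $\kappa$ denote positive constants that are independent of $N$ and may change between lines. Estimates are for large $N$. We write $\gamma$ for standard Gaussian measure and $\mathrm{KL}(\cdot)$ for relative entropy with respect to $\gamma$. If $x_1\le\dots\le x_M$ are the eigenvalues of $YY^\top/N$, then $F(Y)=N\sum_{i\le M-r}x_i$.

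### B.1 Standard tools

**(T1)** (Hiai & Petz, 1998.) Under $\gamma$, the empirical law of the $x_i$ satisfies a large deviation principle in the weak topology, with speed $L$ and good rate function $I(q)=H(q_0)-H(q)+\frac12(\int q-1)$.

**(T2)** (Ledoux, 2001; Meckes, 2019.) Suppose a density is $e^{-b|s|^2/2}$ times a log-concave function. Then $\operatorname{Var}h\le\mathbb E|\nabla h|^2/b$, and $\mathbb P(|h-\mathbb Eh|>t)\le2e^{-bt^2/2}$ for $1$-Lipschitz $h$. For Haar measure on $SO(M)\times SO(N)$, the corresponding tail bound is $2e^{-\kappa Mt^2}$.

**(T3)** (Karlin & Rinott, 1980.) If nonnegative functions on $\mathbb R^M$ satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$, then $\int f_1\int f_2\le\int f_3\int f_4$. Here $\wedge$ and $\vee$ act coordinatewise.

The functional $\int_0^\theta q$ is jointly continuous in $\theta<1$ and in the underlying law. So (T1) applies to $F/L$, with limiting functional $T$.

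### B.2 Proof of Proposition 2.3

Every feasible $q$ has $H(q_0)-H(q)\ge I(q)\ge0$, and a small multiple of $q_0$ is feasible. Hence $R_*$ is finite and nonnegative. It is convex because $H$ is concave, and therefore continuous. It vanishes for $D\ge D_0$.

The function $\sqrt F$ is $1$-Lipschitz, with Gaussian mean $(\sqrt{D_0}+o(1))\sqrt L$. Comparing (T2) with the lower bound of (T1) on the open sets $\{T<D+\varepsilon\}$ gives $R_*(D)\ge\frac12(\sqrt{D_0}-\sqrt D)^2$ for $D<D_0$.

For the matching upper bound, take $q=q_0+\varepsilon q_0(q_0-1-c)$ with $\varepsilon>0$ small. This is nonnegative and nondecreasing. The perturbation has integral zero and changes sign once, from negative to positive. So $\int q=1$ and $T(q)=D_0-\kappa\varepsilon$. The first-order change in $H$ is $\varepsilon[\frac c2(1-c)-\frac{1-c}2c]=0$. Thus $R_*(D_0-\kappa\varepsilon)=O(\varepsilon^2)$.

Finally, put $\theta=1-\rho$. Apply Jensen's inequality on $[0,\theta]^2$ and $[0,\theta]$, and use $\log z\le z$ elsewhere. For feasible $q$ this gives
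$$H(q)\le\Big(\frac c2\theta^2+\frac{1-c}2\theta\Big)\log D+C.$$
For small $D$, the function equal to $Dt$ on $(0,\theta]$ and to $(1+t)/2$ on $(\theta,1)$ is feasible and attains this bound up to a constant. The coefficient equals $(1-\rho)(1-c\rho)/2$. ∎

### B.3 The tilted ensemble

**Lemma B.1.** *Let $0<D<D_0$. There are $\beta,b>0$ with $2\beta D+b=1$ such that*
$$\mathcal Z:=(2\pi)^{-L/2}\int e^{-\beta F(Y)-b\|Y\|^2/2}\,dY=e^{-(R_*(D)+o(1))L}.$$
*Let $\Gamma$ be the law with density proportional to this integrand. Then $\mathbb E_\Gamma\big|\|Y\|^2-L\big|=o(L)$. For each $\eta>0$ there is $\kappa>0$ with $\Gamma(|F-DL|>\eta L)\le e^{-\kappa L}$.*

*Proof.* First let $\beta\ge0$ and $b>0$ be arbitrary. Rescaling $Y$ and applying (T1) with Varadhan's lemma gives
$$L^{-1}\log\mathcal Z\to\Psi(\beta,b)=\sup_q\Big[H(q)-\beta T(q)-\frac b2\int q\Big]-H(q_0)+\frac12 .$$
Program (1) is strictly feasible, so Lagrange duality gives
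$$R_*(D)=\max_{\beta,b\ge0}\Big[-\Psi(\beta,b)-\beta D+\frac{1-b}2\Big].\tag{2}$$
A maximizer has $b>0$, since scaling up $q$ on $(1-\rho,1)$ shows that the supremum is infinite at $b=0$. It has $\beta>0$, since at $\beta=0$ the bracket is $\frac12(\log b+1-b)\le0<R_*(D)$.

Under $\Gamma$, the increasing vector $s$ of singular values has density proportional to
$$\prod_{i<j}(s_j-s_i)(s_j+s_i)\prod_is_i^{N-M}\exp\Big(-\beta\sum_{i\le M-r}s_i^2-\frac b2|s|^2\Big)$$
on a convex cone, so (T2) applies. Homogeneity gives $\mathbb E_\Gamma(2\beta F+b\|Y\|^2)=L$. Hence $F$ and $\|Y\|^2$ have variance at most $4L/b^2$.

The Hessians of the convex functions $L^{-1}\log\mathcal Z$ are therefore locally bounded on $\{\beta,b>0\}$, uniformly in $N$. So $\Psi$ is differentiable there and the gradients converge. Stationarity in (2) now gives $\mathbb E_\Gamma F/L\to D$ and $\mathbb E_\Gamma\|Y\|^2/L\to1$. Thus $2\beta D+b=1$, and (2) becomes $R_*(D)=-\Psi(\beta,b)$. The last two claims follow from the variance bound and from (T2) applied to $\sqrt F$. ∎

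We fix these $\beta$, $b$, $\mathcal Z$ and $\Gamma$ from now on. Note that
$$\frac{d\Gamma}{d\gamma}=\mathcal Z^{-1}e^{-\beta F(Y)+\beta D\|Y\|^2}.\tag{3}$$

For symmetric $G$, let $f(G)=\min_P\operatorname{tr}(PG)$, where $P$ ranges over orthogonal projections of rank $M-r$. Then $F(Y)=f(YY^\top)$. The function $f$ is concave, and $0\le f(G+A)-f(G)\le\operatorname{tr}A$ for $A\succeq0$.

**Lemma B.2.** *Let $Z\in\mathbb R^{M\times n}$ have density proportional to $\exp(-\beta f(G+ZZ^\top)-h(\|Z\|^2))$, where $h$ is Lipschitz and $h'\ge b/4$. Then*
$$\mathbb E\|Z\|^2\le2Mn/b,\qquad\mathbb E\|ZZ^\top\|^2\le4(M+n+1)Mn/b^2 .$$

*Proof.* Almost everywhere, the gradient of minus the log-density is $2(h'I+\beta P)Z$ for a projection $P$. Integrate by parts against the vector fields $Z$ and $ZZ^\top Z$. Their divergences are $Mn$ and $(M+n+1)\|Z\|^2$. The terms containing $P$ are nonnegative, so $\frac b2\mathbb E\|Z\|^2\le Mn$ and $\frac b2\mathbb E\|ZZ^\top\|^2\le(M+n+1)\mathbb E\|Z\|^2$. ∎

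## C Lower bounds

### C.1 Translations do not help

Let $X$ have i.i.d. $\mathcal N(0,1/b)$ entries, so that $\mathcal Z=b^{-L/2}\,\mathbb Ee^{-\beta F(X)}$.

**Lemma C.1.** *Every matrix $Q$ satisfies $\mathbb Ee^{-\beta F(X+Q)}\le\mathbb Ee^{-\beta F(X)}$. Moreover, for each $\delta\in(0,1)$ there is $\kappa>0$ such that, if $Q$ has at least $\delta M$ singular values of size at least $\delta\sqrt N$, then*
$$\mathbb E\big[e^{-\beta F(X+Q)};\,F(X+Q)\le D_0L\big]\le e^{-\kappa L}\,\mathbb Ee^{-\beta F(X)}.$$

*Proof.* Regard $F$ as a nondecreasing function of the ordered eigenvalue vector $x$. For $X$, this vector has a density $p(x)\propto\prod_{i<j}(x_j-x_i)\prod_iw(x_i)$ on the ordered cone, for a scalar weight $w$. For $X+Q$ its density is $p\Lambda$, where
$$\Lambda(x)=e^{-b\|Q\|^2/2}\,\mathbb E_{U,V}\,e^{b\langle U\operatorname{diag}(s)V,\,Q\rangle},\qquad s_i=\sqrt{Nx_i},$$
and $U,V$ are Haar orthogonal. This expression is convex and even in each $s_i$, so $\Lambda$ is nondecreasing.

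For strictly ordered $x,y$, put $d=x-y$. Comparing factors pair by pair gives
$$\frac{p(x\wedge y)\,p(x\vee y)}{p(x)\,p(y)}=\prod_{i<j,\ d_id_j<0}\Big(1+\frac{|d_id_j|}{(x_j-x_i)(y_j-y_i)}\Big)\ge1.\tag{4}$$
The first claim is now (T3) with $f_1=p\Lambda e^{-\beta F}$, $f_2=p$, $f_3=pe^{-\beta F}$ and $f_4=p\Lambda$.

For the second claim, put $K=5/b$, so that $\|X\|_{\rm op}^2\le KN$ with probability tending to one. We first find a statistic $\bar u(x)=M^{-1}\sum_iu(x_i)$ that distinguishes $X+Q$ from $X$. Let $k$ be the number of singular values of $Q$ above $3\sqrt{KN}$.

- Suppose $k\ge b\delta^3M/4$. Let $u$ be $0$ below $K$, $1$ above $4K$, and linear in between. With high probability, $\bar u=0$ for $X$ and $\bar u\ge k/M$ for $X+Q$.
- Suppose $k<b\delta^3M/4$. Let $u(z)=\min(z,16K)$. Rotate so that $Q$ has orthogonal rows, and delete its $k$ large rows from $X+Q$. With high probability, the remaining matrix has squared operator norm at most $16KN$ and squared Frobenius norm at least $(1/b+\delta^3/2-o(1))L$. By interlacing, $\bar u\ge1/b+\delta^3/2-o(1)$ for $X+Q$. For $X$, the mean of $\bar u$ is at most $1/b$.

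Let $u_0$ be the mean of $\bar u$ for $X$. In both cases the mean for $X+Q$ is at least $u_0+4\theta$, where $\theta>0$ does not depend on $Q$ or $N$. As a function of the matrix, $\bar u$ is $C/\sqrt L$-Lipschitz. So (T2) gives
$$\int_{\{\bar u\le u_0+3\theta\}}p\Lambda\le e^{-\kappa L}.\tag{5}$$

Since $F(X)/L\to D_0/b>D_0$, we may decrease $\theta$ so that
$$\mathcal T=\{y:\ y_M\le K,\ \ \bar u(y)\le u_0+\theta,\ \ F(y)\ge(D_0+\theta)L\}$$
has $p$-probability tending to one.

Suppose that $y\in\mathcal T$, $F(x)\le D_0L$ and $\bar u(x\vee y)>u_0+3\theta$. Because $u$ is bounded and Lipschitz, at least $\eta M$ indices have $d_i\ge\eta$, for a constant $\eta>0$. Because $F(y)-F(x)\ge\theta L$ and $y_M\le K$, at least $\eta M$ indices have $d_j\le-\eta$, after decreasing $\eta$.

Each such pair has $|x_i-x_j|\le K+d_i$ and $|y_i-y_j|\le K$. Its factor in (4) is therefore at least $1+\eta^2/(K(K+\eta))$, and the whole product is at least $e^{\kappa L}$. So (T3) applies to
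$$f_1=p\Lambda e^{-\beta F}1_{\{F\le D_0L\}},\quad f_2=p1_{\mathcal T},\quad f_3=pe^{-\beta F},\quad f_4=p\Lambda\big(e^{-\kappa L}+1_{\{\bar u\le u_0+3\theta\}}\big).$$
Together with (5), this proves the claim. ∎

### C.2 Proof of Theorem 2.1(a)

Fix one member $g$. By Gaussian invariance we may assume $g[W]=W+Q$. If $g$ attains $D$, then $2\beta D+b=1$ gives $\frac12\|W\|^2\ge\frac b2\|W\|^2+\beta F(W+Q)$. Hence, for every set $\mathcal A$ of matrices,
$$\mathbb P(g\text{ attains }D,\ g[W]\in\mathcal A)\le b^{-L/2}\,\mathbb E\big[e^{-\beta F(X+Q)};\,X+Q\in\mathcal A\big].\tag{6}$$
By Lemma C.1 this is at most $\mathcal Z$. Sum over the codebook and apply Lemma B.1. ∎

### C.3 Proof of Theorem 2.2

(a) We may assume that $O$ is the identity. Choose $\delta>0$ with $\int_0^{1-\rho-\delta}q_0>(\sqrt D+2\delta)^2$.

If $Q$ has fewer than $\delta M$ singular values of size at least $\delta\sqrt N$, then it is within $\delta\sqrt L$ of a matrix of rank below $\delta M$. So, with probability tending to one, all such $Q$ simultaneously satisfy
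$$\sqrt{F(W+Q)}\ge\operatorname{dist}(W,\{\operatorname{rank}\le r+\delta M\})-\delta\sqrt L>\sqrt D\,\|W\|.$$

For the other $Q$, discard the event $D\|W\|^2>D_0L$, which has probability $o(1)$. By (6) and Lemma C.1, each then succeeds with probability at most $e^{-\kappa L}\mathcal Z$. A union bound proves the claim with $\Delta=\kappa/2$.

(b) For $Q=0$, the right side of (6) is $\mathcal Z\,\Gamma(\mathcal A)$. It therefore suffices to show $\Gamma(h\ge\eta L)\le e^{-\kappa L}$ for $h(Y)=\sum_{I\in\mathcal S}\psi(Y_I)$. This function is $C\sqrt L$-Lipschitz.

Under $\Gamma$, write $Y=U\operatorname{diag}(s)V$ with independent Haar $U,V$, and let $\bar s=\mathbb Es$. By (T2), $\mathbb E|s-\bar s|^2\le M/b$, so $|\bar s|^2=(1+o(1))L$. Lemma B.2 gives $\sum_i\bar s_i^4\le CNL$.

Truncate $\bar s$ at $K\sqrt N$, for a large constant $K$, and rescale it to length $\sqrt L$. The result $s'$ has entries at most $2K\sqrt N$ and satisfies $|s'-\bar s|\le C\sqrt L/K$. By (T2), $|s-s'|\le C\sqrt L/K$ outside an event of probability $e^{-\kappa L}$. For large $K$, replacing $s$ by $s'$ then changes $h$ by at most $\eta L/2$.

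The function $(U,V)\mapsto h(U\operatorname{diag}(s')V)$ is $CK\sqrt{NL}$-Lipschitz. Its mean is $o(L)$ by Lemma E.1(i) below. The mean is the same on each component of $O(M)\times O(N)$, because each summand involves at most $\ell$ rows of $U$ and $\ell$ columns of $V$. By (T2) on each component, the function exceeds $\eta L/2$ with probability at most $e^{-\kappa L}$. ∎

## D A Gaussian target with optimal relative entropy

The law $\Gamma$ has the right error and the right relative entropy, but its conditional laws are not explicit. We now replace it by a bounded number of Gaussian steps.

### D.1 Schedules

Fix integers $J,m$ and a number $\tau>0$ with $m\tau<1$, and put $k=\lfloor\tau N\rfloor$. Given $G\succeq0$, choose an ordered orthonormal eigenbasis uniformly at random. Split it into $J$ consecutive groups whose sizes differ by at most one, with projections $\Pi_1,\dots,\Pi_J$. A **profile** $\sigma\in\{1/J,2/J,\dots\}^J$ defines the covariance $\Sigma=\sum_j\sigma_j\Pi_j$.

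A **schedule** is a list of $m$ profiles, and it generates a matrix $Y$ as follows. Batch $t$ consists of $k$ independent $\mathcal N(0,\Sigma_t)$ columns. Here $\Sigma_t$ is formed from the $t$-th profile and from $G=\sum yy^\top$, summed over the earlier columns. The last $N-mk$ columns are standard Gaussian.

With $\operatorname{kl}(\Sigma)=\frac12(\operatorname{tr}\Sigma-M-\log\det\Sigma)$, define
$$\mathrm{cost}=\sum_tk\operatorname{kl}(\Sigma_t),\qquad\mathrm{dev}=\sum_tk\,|\operatorname{tr}\Sigma_t-M|.$$
Both depend only on the schedule.

**Proposition D.1.** *For every $\zeta>0$ there are $J,m,\tau$ and $p_0>0$ such that, for all large $N$, some schedule satisfies*
$$\mathrm{cost}\le(R_*(D)+\zeta)L,\qquad\mathrm{dev}\le\zeta L,\qquad\mathbb P\big(F(Y)\le(D+\zeta)L\big)\ge p_0 .$$

The cost bound forces all profile entries to be bounded. Schedules that satisfy it therefore lie in a finite set independent of $N$.

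### D.2 The value function

Put $\varphi(z)=-\beta Dz+\frac b4|z|$, which is $1$-Lipschitz and positively homogeneous. Its second term will force the batches to have nearly unit variance. For a standard Gaussian $M\times n$ matrix $Z$, define
$$V_n(G)=-\log\mathbb E\exp\big(-\beta f(G+ZZ^\top)-\varphi(\|Z\|^2-Mn)\big).$$
By the Gibbs variational principle,
$$V_n(G)=\min_{\text{laws of }Z}\Big\{\mathrm{KL}(Z)+\mathbb E\big[\beta f(G+ZZ^\top)+\varphi(\|Z\|^2-Mn)\big]\Big\}.\tag{7}$$
The minimizing law is invariant under right rotations and has the form in Lemma B.2. Also, (3), Jensen's inequality and Lemma B.1 give
$$V_N(0)\le(R_*(D)+\beta D+o(1))L.\tag{8}$$

**Lemma D.2.** *For $G,G'\succeq0$,*
$$|V_n(G')-V_n(G)|\le\beta\sup_{s\ge0}|\operatorname{tr}\min(G',s)-\operatorname{tr}\min(G,s)|.$$

*Proof.* The function $V_n$ is orthogonally invariant, and it is concave by Hölder's inequality. For $A\succeq0$ it satisfies $0\le V_n(G+A)-V_n(G)\le\beta\operatorname{tr}A$. So it is a symmetric concave function of the eigenvalues. At the increasing eigenvalue vector of $G$, it has a supergradient $w$ with $\beta\ge w_1\ge\dots\ge w_M\ge w_{M+1}:=0$.

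Let $f_j$ denote the sum of the $j$ smallest eigenvalues. Summation by parts gives
$$V_n(G')-V_n(G)\le\sum_j(w_j-w_{j+1})(f_j(G')-f_j(G))\le\beta\max_j|f_j(G')-f_j(G)|.$$
Now use $f_j(G)=\max_{s\ge0}[\operatorname{tr}\min(G,s)-(M-j)s]$, and then exchange $G$ and $G'$. ∎

### D.3 The spectral effect of a thin batch

Fix $G\succeq0$ and put $g=\operatorname{tr}G/N^2$. For $B\in\mathbb R^{M\times k}$, let $k\,\xi_B(x)$ be the increase in the number of eigenvalues above $Nx$ when $BB^\top$ is added to $G$. Up to scaling, this is Krein's spectral shift function. It satisfies $0\le\xi_B\le1$ and
$$\operatorname{tr}\min(G+BB^\top,Ns)-\operatorname{tr}\min(G,Ns)=kN\int_0^s\xi_B.\tag{9}$$
For $u\in[1,\infty)$ let $h_u(x)=u/(x+u)$, and let $h_\infty=1$. Put $A_u=h_u(G/N)$.

**Lemma D.3.** *Let $S,S'\succeq0$ have Frobenius norm at most $a\sqrt N$, and suppose $|\operatorname{tr}((S-S')A_u)|\le\eta N$ for all $u\in[1,\infty]$. Let the random matrix $B$ satisfy*
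$$\mathbb E\|B^\top AB-\operatorname{tr}(SA)I_k\|^2\le2k^2\|S\|^2\quad\text{for every fixed }0\preceq A\preceq I,\tag{10}$$
*and let $B'$ satisfy the same with $S'$. Then, for every $\varepsilon>0$,*
$$\mathbb E\sup_{s\ge0}\Big|\int_0^s(\xi_B-\xi_{B'})\Big|\le\varepsilon(1+a^2+g)+C_\varepsilon(\eta+a\sqrt\tau),$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Put $l_u(z)=u\log(1+z/u)$ and $l_\infty(z)=z$. These functions are $1$-Lipschitz on $[0,\infty)$. The matrix determinant lemma gives $\int h_u\xi_B=k^{-1}\operatorname{tr}l_u(B^\top A_uB/N)$. With $\alpha=a\sqrt{2\tau}$, condition (10) therefore yields
$$\mathbb E\Big|\int h_u\xi_B-l_u\big(\operatorname{tr}(SA_u)/N\big)\Big|\le\alpha .\tag{11}$$
In particular, $\mathbb E\int\xi_B\le a+\alpha$ and $\mathbb E|\int h_u(\xi_B-\xi_{B'})|\le\eta+2\alpha$.

We next bound the tails. We have $1-h_u\ge\frac12$ on $[u,\infty)$, $\|I-A_u\|^2\le gN/u$, and $l_u(z)\ge z-z^2/(2u)$. So (11) gives
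$$\mathbb E\int_u^\infty\xi_B\le2a\sqrt{g/u}+a^2/u+4\alpha\le(2a^2+g)/\sqrt u+4\alpha,$$
and likewise for $B'$. At a loss of $\varepsilon(a^2+g)+8\alpha$, we may thus restrict $s$ to a bounded interval depending only on $\varepsilon$.

Since $|\xi_B-\xi_{B'}|\le1$, the indicators $1_{[0,s]}$ can then be replaced by finitely many continuous functions of compact support, at a loss of $\varepsilon$. The span of the $h_u$ is dense in $C([0,\infty])$, by uniqueness of Stieltjes transforms. Approximate each of these finitely many functions uniformly within $\varepsilon$ by a linear combination of the $h_u$. This loses at most $2\varepsilon(a+\alpha)$, and the linear combinations contribute at most $C_\varepsilon(\eta+2\alpha)$. Rescaling $\varepsilon$ finishes the proof. ∎

### D.4 One Gaussian step is nearly optimal

**Lemma D.4.** *Let $\delta,\varepsilon>0$. There are $J$ and $\tau\le\delta$ such that the following holds for large $N$. For every $G\succeq0$, every ordered eigenbasis of $G$, and every $n$ with $\delta N+k\le n\le N$, there is a random profile with $\mathbb E\operatorname{tr}\Sigma\le3M/b$ and*
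$$\mathbb E\big[k\operatorname{kl}(\Sigma)+k\varphi(\operatorname{tr}\Sigma-M)+V_{n-k}(G+B'B'^\top)\big]\le V_n(G)+\varepsilon(1+g)kN .$$
*Here $B'$ has $k$ independent $\mathcal N(0,\Sigma)$ columns, given the profile.*

*Proof.* Draw $Z=[B,Z']$ from the minimizing law in (7), where $B$ has $k$ columns, and put $S=ZZ^\top/n$. For any matrix $A$, let $\bar A$ be its orthogonal projection onto the span of the $\Pi_j$. Round each coefficient of $\bar S$ up to the next multiple of $1/J$. This defines a profile $\sigma$ with
$$\bar S\preceq\Sigma\preceq\bar S+I/J.$$
Put $a=1+\|S\|/\sqrt N$. Lemma B.2 gives $\mathbb Ea^2\le C_\delta$ and $\mathbb E\operatorname{tr}\Sigma\le3M/b$. The profile takes values in a lattice and has bounded mean, so its Shannon entropy $\operatorname{Ent}(\sigma)$ is at most a constant $C_J$.

*Step 1: the batches $B$ and $B'$ have nearly the same value.* Condition on $S$. By right invariance, $B$ has the law of $ZO$, where $O$ consists of the first $k$ columns of an independent Haar matrix.

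For a symmetric $n\times n$ matrix $E$, each entry of $O^\top EO-(\operatorname{tr}E/n)I$ has second moment at most $2\|E\|^2/n^2$. Take $E=Z^\top AZ$, for which $\|E\|\le n\|S\|$. This proves (10) for $(B,S)$. The variance formula for Gaussian quadratic forms proves it for $(B',\Sigma)$.

The eigenvalues of $A_u$ are monotone along the basis and lie in $[0,1]$. Hence $\|A_u-\bar A_u\|^2\le\lceil M/J\rceil$, and
$$|\operatorname{tr}((S-\Sigma)A_u)|\le\|S\|\,\|A_u-\bar A_u\|+M/J\le3aN/\sqrt J.$$
Lemmas D.2 and D.3, together with (9), now give for every $\varepsilon'>0$
$$\mathbb EV_{n-k}(G+B'B'^\top)\le\mathbb EV_{n-k}(G+BB^\top)+\beta kN\big[\varepsilon'(1+C_\delta+g)+C_{\varepsilon',\delta}(J^{-1/2}+\sqrt\tau)\big].\tag{12}$$

*Step 2: the Gaussian batch costs almost no more.* The chain rule gives
$$\mathrm{KL}(Z)+\operatorname{Ent}(\sigma)=\mathbb E\,\mathrm{KL}(B\mid\sigma)+\mathbb E\,\mathrm{KL}(Z'\mid B,\sigma).$$
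The relative entropy of $B$ given $\sigma$ with respect to $\mathcal N(0,\Sigma)^{\otimes k}$ is nonnegative, and $\mathbb E[BB^\top\mid S]=kS$. Therefore
$$\mathbb E\,\mathrm{KL}(B\mid\sigma)\ge\frac k2\,\mathbb E\big[\operatorname{tr}S-\operatorname{tr}(\Sigma^{-1}\bar S)-\log\det\Sigma\big]\ge k\,\mathbb E\operatorname{kl}(\Sigma)-kM/J .$$
By homogeneity and the Lipschitz property of $\varphi$,
$$\varphi(\|Z\|^2-Mn)\ge k\varphi(\operatorname{tr}\Sigma-M)+\varphi\big(\|Z'\|^2-M(n-k)\big)-kM/J-\big|\|B\|^2-k\operatorname{tr}S\big|.$$
By (10), the last term has mean at most $C_\delta\sqrt\tau\,kN$.

Insert these estimates in (7), and apply (7) again to the conditional law of $Z'$. This gives
$$V_n(G)\ge\mathbb E\big[k\operatorname{kl}(\Sigma)+k\varphi(\operatorname{tr}\Sigma-M)+V_{n-k}(G+BB^\top)\big]-kN(2/J+C_\delta\sqrt\tau)-C_J .$$
Combine this with (12). Choose $\varepsilon'$ small, then $J$ large and $\tau$ small, and finally $N$ large. ∎

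### D.5 Proof of Proposition D.1

Take $m=\lfloor(1-\delta)/\tau\rfloor$. Generate $Y$ by choosing each profile adaptively as in Lemma D.4, and let $P$ be its law. At every step $\mathbb Eg\le3/b$.

After the last batch, $n\le3\delta N$ standard Gaussian columns remain. They increase $f$ by at most $Mn$ in expectation, while $V_n(G)\ge\beta f(G)-\frac{Mn}2\log\frac1b$. Summing Lemma D.4 over the batches therefore gives
$$\mathbb E\Big[\mathrm{cost}+\sum_tk\varphi(\operatorname{tr}\Sigma_t-M)+\beta F(Y)\Big]\le V_N(0)+C(\varepsilon+\delta)L .$$
We have $\mathbb E\sum_tk(\operatorname{tr}\Sigma_t-M)=\mathbb E\|Y\|^2-L$. By (8), for any $\varepsilon_1>0$ we can thus choose the parameters so that
$$\mathbb E\Big[\mathrm{cost}+\beta F(Y)-\beta D\|Y\|^2+\frac b4\,\mathrm{dev}\Big]\le(R_*(D)+\varepsilon_1)L.\tag{13}$$

The chain rule and convexity give $\mathrm{KL}(P)\le\mathbb E\,\mathrm{cost}$. By (3) and Lemma B.1, inequality (13) implies
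$$\mathrm{KL}(P\,\|\,\Gamma)+\frac b4\,\mathbb E\,\mathrm{dev}\le2\varepsilon_1L.$$
Apply the inequality $P(\mathcal A)\le(\mathrm{KL}(P\|\Gamma)+\log2)/\log(1/\Gamma(\mathcal A))$ with the tail bound of Lemma B.1. It shows that $P(|F-DL|>\eta L)\le C_\eta\varepsilon_1+o(1)$ for every $\eta>0$.

This bounds $\mathbb EF$ from below, and $\mathbb E\|Y\|^2\le L+\mathbb E\,\mathrm{dev}$. Returning to (13), we conclude that for any $\varepsilon_2>0$ the parameters can be chosen so that
$$\mathbb E\,\mathrm{cost}\le(R_*(D)+\varepsilon_2)L,\qquad\mathbb E\,\mathrm{dev}\le\varepsilon_2L,\qquad P\big(F>(D+\varepsilon_2)L\big)\le\varepsilon_2.$$

Take $\varepsilon_2$ small enough in terms of $\zeta$ and $R_*(D)$. By Markov's inequality, the bounds $\mathrm{cost}\le(R_*(D)+\zeta)L$, $\mathrm{dev}\le\zeta L$ and $F\le(D+\zeta)L$ hold together with probability bounded away from zero.

Only boundedly many schedules meet the cost bound. So for some schedule, the probability that the adaptive process follows it and satisfies all three bounds is at least a constant $p_0>0$. On the event that this schedule is followed, the adaptive process has density at most one with respect to the process that always uses it. Indeed, that density is the product of the probabilities of choosing its profiles. The fixed schedule therefore succeeds with probability at least $p_0$. ∎

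## E From the target to a permutation

### E.1 Mixing

Cut each column into $\lfloor M/\ell\rfloor$ blocks of $\ell$ consecutive entries. Leftover entries never move. Call a sequence of matrices **well mixed** if, after scaling to norm $\sqrt L$, the empirical law of the blocks tends in probability to $\mathcal N(0,I_\ell)$ for every fixed $\ell$.

**Lemma E.1.** *(i) Suppose $\|A\|^2=L$ and $\|A\|_{\rm op}^2=o(L)$, and let $U,V$ be independent Haar matrices. Then any fixed number of distinct entries of $UAV$ converge jointly to independent standard Gaussians, uniformly over their positions.*

*(ii) The following are well mixed: $\Phi[W]$, for any sequence of nonzero $W$; Gaussian matrices; and uniform shuffles of matrices whose normalized entries have an asymptotically standard Gaussian empirical law.*

*Proof.* (i) By invariance, it suffices to treat the top left $j\times j$ submatrix for fixed $j$. The first $j$ rows of $U$ have the law of $(G_1G_1^\top)^{-1/2}G_1$, where $G_1$ is Gaussian and $G_1G_1^\top/M\to I$. The first $j$ columns of $V$ are given in the same way by a Gaussian matrix $G_2$.

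It remains to consider $G_1AG_2/\sqrt L$. Given $G_2$, its rows are independent Gaussians with covariance $G_2^\top A^\top AG_2/L$. This covariance has mean $I$, and its entries have variance at most $2\|A\|_{\rm op}^2/L\to0$.

(ii) Put $A=E\circ(U'WV')$. Averaging over the signs bounds $\|AA^\top\|^2$ by the sum of the fourth powers of the row and column norms of $U'WV'$. That sum has mean at most $6\|W\|^4/M$. So $\|A\|_{\rm op}/\|A\|\to0$ in probability. Now apply (i) to pairs of blocks and use Chebyshev's inequality. The same second-moment argument covers the other two cases. ∎

### E.2 Proof of Theorem 2.1(b)

By Lemma E.1, it suffices to treat an arbitrary well-mixed sequence with $\|W\|^2=L$. Since the sequence is arbitrary, the conclusion is uniform in the input. By continuity, choose $D'<D$ with $R_*(D')<R$. Apply Proposition D.1 at $D'$ with a small $\zeta>0$.

**Normalizing the target.** Divide batch $t$ by $\sqrt{v_t}$, where $v_t=\operatorname{tr}\Sigma_t/M$. The eigenbases are still computed from the unscaled columns. Call the rescaled matrix $Y$.

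Rescaling does not increase the cost, because $\operatorname{kl}(\Sigma_t)-\operatorname{kl}(\Sigma_t/v_t)=\frac M2(v_t-1-\log v_t)\ge0$. Since $(\sqrt v-1)^2\le|v-1|$, it moves the matrix by a squared distance of at most $(1+o(1))\zeta L$ with high probability. So
$$\sqrt{F(Y)/L}\le\sqrt{D'+\zeta}+2\sqrt\zeta\quad\text{with probability at least }p_0-o(1).\tag{14}$$

**Cells.** Choose a cube in $\mathbb R^\ell$ that carries at least a $1-\zeta$ fraction of the Gaussian second moment. Divide it into cubes of diameter at most $\zeta$, and take its complement as one more cell. Let $p$ be the Gaussian law of the cell.

Run the procedure of Section 2.4, using covariance $I$ for the final columns. Stop as soon as some cell $a$ has frequency $p_{\rm unused}(a)<p(a)/2$ among the unused blocks. Record this slot with $O(\log L)$ bits, place the remaining blocks in their original order, and finish sampling $Y$ privately.

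Before stopping, all acceptance probabilities are at most one. Let $\nu_v$ be the $\nu$-mass of level $v$. Given $v$, each draw is accepted with probability $\nu_ve^{-v}$, and the accepted cell has law $\nu$ conditioned on that level. So the cell has law $\nu$, and $Y$ has exactly the target law.

**Error.** Each column of $Y$ is rotation invariant and has squared norm $(1+o(1))M$ in mean, uniformly over the columns. So its cell frequencies, and its energy per entry in the bounded cells, converge in mean to their Gaussian values.

It follows that, with high probability, the cell counts in the first $t$ slots are $tp+o(L)$ simultaneously for all $t$. Since $W$ is well mixed, the procedure then does not stop during the first $1-\zeta$ fraction of the slots.

Call a slot good if it lies in this fraction and its cell is bounded. On the good slots, $\pi[W]-Y$ has norm at most $\zeta\sqrt L$, and $Y$ has norm at least $(1-\zeta-o(1))\sqrt L$. Both matrices have total squared norm $(1+o(1))L$. So the remaining entries of $Y$ and of $\pi[W]$ have squared norms at most $(2\zeta+o(1))L$ and $(4\zeta+o(1))L$, respectively. Hence, with high probability,
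$$\|\pi[W]-Y\|\le5\sqrt{\zeta L}.\tag{15}$$

**Memory.** Encode a draw count $n$ by a prefix code of length at most $(1+\zeta)\log n+C_\zeta$ nats. Such a code exists by Kraft's inequality. Given the past, Jensen's inequality gives
$$\mathbb E\log n\le\mathbb Ev+\operatorname{Ent}(v)\le(1+\zeta)\,\mathbb Ev+C_\zeta,$$
where the second step compares the law of $v$ with a geometric law.

The negative part of $\log(\nu/p)$ has $\nu$-mean at most $1/e$, so $\mathbb Ev\le\mathrm{KL}(\nu\|p)+3$. By data processing, $\mathrm{KL}(\nu\|p)$ is at most the relative entropy $\iota$ of the block's conditional Gaussian law with respect to $\mathcal N(0,I_\ell)$. The conditional expected length at a slot is therefore at most $(1+\zeta)^2\iota+C_\zeta$, where $C_\zeta$ does not depend on $\ell$.

Given the earlier columns and the current eigenbasis, the sum of $\iota$ over a column has mean at most $\operatorname{kl}(\Sigma_t/v_t)=O(M)$, by the chain rule. This sum is a nonnegative constant plus a nonnegative Gaussian quadratic form, so its variance is $O(M^2)$. The length at each slot has bounded conditional variance, since there are finitely many cells.

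Chebyshev's inequality for these two martingales now shows that, with high probability, the total length is at most
$$\big[(1+\zeta)^2(R_*(D')+\zeta)+C_\zeta/\ell+o(1)\big]L.\tag{16}$$

**Choice of parameters.** Take $\zeta$ small and then $\ell$ large, so that $\sqrt{D'+\zeta}+7\sqrt\zeta<\sqrt D$ and the bracket in (16) stays below $R$ by a fixed margin. The function $\sqrt F$ is $1$-Lipschitz. So by (14)–(16), a run with the right schedule meets both the error budget and the memory budget with probability at least $p_0-o(1)$.

The encoder tries each of the boundedly many schedules $\lceil p_0^{-1}\log(2/\delta)\rceil$ times, with fresh randomness. It checks both budgets and outputs a successful run together with that run's index. The targets of different runs are independent, so it succeeds with probability at least $1-\delta$ for large $N$. Given the shared randomness, the messages within the budget define a codebook of rate $R$.

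**Time.** A run uses $m$ eigendecompositions and Cholesky factorizations, $O(M^2)$ operations per column for the conditional means, and one SVD. The expected number of draws per slot is $\sum_ve^v$, summed over the occupied levels, which is bounded. Sampling and applying $\Phi$ takes $O(N^3)$ operations. The expected total is $O(N^3)$. ∎

## F Benefits and limitations

The results have the following consequences.

- Sharing one permutation across a fixed number of slices loses nothing asymptotically.
- The lower bound covers every way of describing the permutation, including reversible circuits and learned orderings.
- The lower bound also applies to any tensor network with a cut that unfolds to an $M\times N$ matrix and whose bond dimensions across that cut multiply to at most $r$.

They also have limitations.

- The matching upper bound concerns a single cut. Simultaneous rank constraints on several cuts are not treated.
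- The factors are kept at full precision and are measured by their rank. If all stored bits are counted together, Shannon's rate–distortion bound still applies.
- Nonlinear maps applied before the SVD, such as the power scaling in EinSort, are outside the model.
- For non-Gaussian inputs we use $\Phi$. We do not know whether permutations alone attain $R_*(D)$ for every matrix. Particular matrices can be easier than the worst case.
- The constant in $O(N^3)$ grows rapidly as $R$ approaches $R_*(D)$, and we make no claim about practical running time.
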